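\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Walk}{\textsc{Walk}}

\title{Tail-Risk-Safe Planning under Many Constraints\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear programming can impose any number of expected-cost constraints on a Markov decision process, but such constraints say little about rare, large losses. Constraints on Conditional Value-at-Risk (CVaR) do control these losses. The standard way to enforce them tracks one budget per constraint and takes time exponential in the number $K$ of constraints. We give a planner, CVaR-Peel, that runs in polynomial time for every $K$. It earns at least the optimal constrained reward and meets every CVaR threshold up to a factor polylogarithmic in the size of the problem and in the inverse tail probability. Under a standard complexity assumption, a polylogarithmic factor is unavoidable. For deterministic dynamics the method gives, to our knowledge, the first polynomial-time polylogarithmic approximation for the robust (min-max) shortest path problem, where earlier algorithms needed quasi-polynomial time. For unknown dynamics, an optimistic variant has $\tilde O(\sqrt T)$ regret. The main tool is a decomposition of occupancy measures by starting state that preserves a linear safety certificate almost without loss.
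\end{abstract}

\section{Introduction}

An agent that plans in a safety-critical system usually has many things to protect. A fleet has a battery in each vehicle, a treatment has a dose limit for each organ, and a network has a capacity on each link. What matters in each case is the total cost along the trajectory that actually occurs, so a bound on its mean is not enough.

Zhang, Ghosh and Lan~\cite{zgl} formalize this requirement for Monte Carlo Tree Search (MCTS). They maximize expected reward subject to $K$ constraints on the CVaR of cumulative cost, and they aim for sample and regret bounds that grow mildly with $K$. Computation is a separate obstacle. The safe action depends on how much of each budget has been spent, and adding $K$ budgets to the state makes it exponentially large. Searching the full tree of histories is exponential in the horizon. Replacing each CVaR by the mean is efficient, but can exceed a threshold by the factor $1/(1-\alpha)$ at confidence level $\alpha$, which is worst exactly when rare events matter. This leads to the question:
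\emph{Can a polynomial-time planner control the tails of arbitrarily many costs at once?}

The question is hard even without randomness. It then contains the robust shortest path problem, which asks for a path whose largest cost among $K$ cost functions is smallest. Polylogarithmic approximations for this problem were found recently, but they take quasi-polynomial time on general graphs~\cite{lxz,mot,blr}.

\textbf{First}, we answer the question with the planner \emph{CVaR-Peel}. Consider a process with $N$ time-indexed states, thresholds $\tau_k$, and levels $\alpha_k\le1-\delta$. If $J^\star$ is the best reward of any safe policy, the planner produces a policy $\hat\pi$ with
\[
J(\hat\pi)\ge J^\star,\qquad
\CVaR^{\hat\pi}_{\alpha_k}(C^k)\le O\bigl(\log^9(NK/\delta)\bigr)\,\tau_k\quad\text{for every }k .
\]
It solves a small linear program and then converts the solution into a policy, while acting, by recursively halving the horizon. A constant-factor loss at each level would compound to a power of the horizon. Our peeling theorem reduces the loss to a factor $1+O(\eps)$ per step, for arbitrarily small $\eps$. It also shows that every subproblem is feasible, so the planner never has to enumerate tuples of earlier states.

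\textbf{Second}, we combine the planner with optimism to handle unknown transitions. Over $T$ episodes, both the regret and the cumulative excess over the relaxed thresholds are $\tilde O(\sqrt T)$.

In summary, the paper provides (i) polynomial-time tail-risk control for any number of constraints, with no loss of reward; (ii) the same kind of guarantee for hard budgets and robust shortest paths; and (iii) an efficient learning algorithm. The thresholds are met only up to a factor. Some such factor is necessary, but we do not claim that the exponent $9$ is best possible.

\section{Background}

\noindent\textbf{Safe RL.}
For expected-cost constraints, every occupancy measure is realized by a Markov policy~\cite{ds}, and planning is a linear program~\cite{altman}. CVaR is usually treated by adding the accumulated cost to the state~\cite{bo,chow}. Near-minimax regret is known for a single CVaR objective~\cite{wks,chen}. For almost-sure and chance constraints, the approximation schemes of~\cite{mz,mcm} are polynomial when the number of constraints is constant. We allow that number to be part of the input.

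\medskip\noindent\textbf{Constrained MCTS.}
Tree search has been adapted to expected-cost constraints~\cite{lee}, to CVaR constraints~\cite{zgl}, and to entropic risk~\cite{santos}. These works study convergence as the number of rollouts grows. We take the optimization problem from~\cite{zgl}, but use none of its theorems. Our planner works with an explicit or estimated model rather than with rollouts.

\medskip\noindent\textbf{Robust paths.}
Kasperski and Zieli\'nski~\cite{kz} showed that robust shortest path is hard to approximate within $\log^{1-\gamma}K$ for any fixed $\gamma>0$. On graphs with $V$ vertices, Li, Xu and Zhang~\cite{lxz} obtained the ratio $O(\log V\log K)$ in quasi-polynomial time, and in polynomial time for bounded treewidth. Makarychev, Ovsiankin and Tani~\cite{mot} proved related results for $\ell_p$ objectives. The best polynomial-time ratio we know of for general graphs is $V^{\gamma}$ times a polylogarithm, for any fixed $\gamma>0$, due to Bamas, Li and Rohwedder~\cite{blr}. These are the closest works to ours.

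Halving a path and conditioning on its midpoint is an established idea. It appears in these papers, in the recursive greedy algorithm of Chekuri and P\'al~\cite{cp}, and in work on submodular MDPs~\cite{rz}. Enumerating the nested midpoints is what makes those methods quasi-polynomial. Our certificate resembles the load-flow formulations of vehicle routing~\cite{gg}. The new ingredient is Theorem~\ref{thm:peel}.

\section{Preliminaries}

\noindent\textbf{CMDP.}
The state space is $U=U_0\cup\dots\cup U_H$, where $U_t$ is the layer of states at time $t$, $H\ge2$, and $N=|U|$. A \emph{move} $e$ is a state--action pair, and $u_e$ is its state. Each state $u$ outside $U_H$ has a finite nonempty set $E(u)$ of moves. A move has a reward $r_e$, a cost vector $c_e\in\mathbb R_+^K$, and a transition law $P(\cdot\mid e)$ on the next layer. The initial law $a_0$ is supported on $U_0$. Discount factors can be absorbed into the rewards.

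Policies may be randomized and may depend on the history. We write $J(\pi)$ for expected total reward and $C^k$ for the total $k$-th cost of an episode. All input data are rational. For a vector $y$, $|y|$ is its $\ell_1$ norm and $y_+$ is its coordinatewise positive part.

\medskip\noindent\textbf{CVaR.}
For $\alpha\in(0,1)$,
\begin{equation}\label{eq:ru}
\CVaR_\alpha(X)=\min_{s\in\mathbb R}\Bigl\{s+\frac{\E(X-s)_+}{1-\alpha}\Bigr\}.
\end{equation}
The minimum is attained at the $\alpha$-quantile, and it equals the mean of the upper $(1-\alpha)$-fraction of the law of $X$~\cite{ru}. In particular,
\begin{equation}\label{eq:add}
\CVaR_\alpha(X+Y)\le\CVaR_\alpha(X)+\frac{\E Y}{1-\alpha}\qquad\text{when }Y\ge0 .
\end{equation}
Given thresholds $\tau_k>0$, the planning problem is
\begin{equation}\label{eq:problem}
J^\star(\tau)=\sup\bigl\{J(\pi):\ \CVaR^\pi_{\alpha_k}(C^k)\le\tau_k\text{ for }k=1,\dots,K\bigr\}.
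\end{equation}

\medskip\noindent\textbf{Flows.}
For a vector $x$ indexed by moves, let
\[
Dx(u)=\sum_{e\in E(u)}x_e-\sum_eP(u\mid e)\,x_e .
\]
A \emph{flow} is a triple $f=(x,a,z)$ of nonnegative vectors with $Dx=a-z$. Here $a(u)$ is the mass that starts at $u$, and $z(u)$ is the mass that stops there. Its total mass is $|f|=|a|=|z|$. An \emph{episode flow} has $a=a_0$ and $z$ supported on $U_H$.

At state $u$, the \emph{Markov rule} of $f$ stops with probability proportional to $z(u)$ and makes move $e\in E(u)$ with probability proportional to $x_e$. A procedure \emph{realizes} a nonzero flow $f$ if, when started from the law $a/|f|$, it makes each move $e$ with probability $x_e/|f|$ and stops with law $z/|f|$. By induction over the layers, the Markov rule realizes $f$.

\subsection{CVaR-Peel}

Divide the $k$-th cost by $\tau_k$, so that all thresholds equal $1$. The planner starts from the following linear program in $x,z,b^k,y^k$:
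\begin{equation}\label{eq:lp}
\begin{aligned}
\max\ \ &\textstyle\sum_er_ex_e\quad\text{over episode flows }(x,a_0,z),\text{ subject to, for all }k,e,u,\\
&0\le b^k_e\le\min\{1,c^k_e\}\,x_e,\qquad \textstyle\sum_e(c^k_ex_e-b^k_e)\le1-\alpha_k,\\
&0\le y^k_e\le x_e,\qquad Dy^k(u)+z(u)\ge\textstyle\sum_{e\in E(u)}b^k_e .
\end{aligned}
\end{equation}
The variable $b^k$ represents the cost incurred within the budget, and the \emph{overflow} $\sum_e(c^k_ex_e-b^k_e)$ represents the rest. The variable $y^k$ carries the accumulated cost forward, at most one unit per unit of probability. Every safe policy yields a feasible point.

Following the Markov rule of a solution is not enough. Consider an agent that starts at a uniform point of a cycle of length $H$, picks a random direction, and goes once around. Let $C^k$ count its visits to point $k$, so that $C^k=1$ always. The Markov rule with the same occupancy is a simple random walk. It visits its starting point $\Theta(\sqrt H)$ times on average, so $\CVaR_{1-1/H}(C^k)=\Omega(\sqrt H)$. The planner must therefore create memory that the solution of~\eqref{eq:lp} does not display.

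For a parameter $\delta\in(0,1/2]$, set
\begin{equation}\label{eq:par}
\begin{gathered}
m=\lceil\log_2H\rceil,\qquad R=2\lceil\log_2(12H^4/\delta)\rceil,\qquad \lambda=\lceil\log_2(NK)\rceil,\\
\eps=\frac1{24mR},\qquad n=\frac\lambda\eps,\qquad L=18n(n+1),\qquad G=10mRL .
\end{gathered}
\end{equation}
Thus $G=O\bigl(\log^3H\,\log^3(H/\delta)\,\log^2(NK)\bigr)$. The next definition and two theorems concern any fixed costs $\hat c_e\in[0,1]^K$.

\begin{Definition}[Admissible Flow]
A flow $(x,a,z)$ is \emph{$B$-admissible} if for every $k$ there is a vector $y^k$ with
\begin{equation}\label{eq:adm}
0\le y^k\le Bx,\qquad Dy^k(u)+LB\,z(u)\ge\sum_{e\in E(u)}\hat c^k_ex_e\quad\text{for all }u .
\end{equation}
\end{Definition}

A unit of mass may carry $B$ units of cost while it moves, and may discharge $LB$ units when it stops. Admissibility is preserved when $B$ increases. Summing~\eqref{eq:adm} over the states gives
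\begin{equation}\label{eq:mean}
\sum_e\hat c^k_ex_e\le LB\,|f| .
\end{equation}
This bounds the cost on average over the starting states. To control tails, we need a bound for each starting state separately.

\begin{Theorem}[Peeling]\label{thm:peel}
Let $B\ge1$ and let $f=(x,a,z)$ be $B$-admissible. There are nonnegative vectors $x^j,z^j$ for $j\in\{0\}\cup U$, and $h^v$ for $v\in U$, with $\sum_jx^j=x$ and $\sum_jz^j=z$, such that
\[
f^v=\bigl(x^v,\ a(v)\mathbf 1_v,\ z^v+h^v\bigr)\quad(v\in U),\qquad
f^0=\Bigl(x^0,\ \sum_vh^v,\ z^0\Bigr)
\]
are $(1+8\eps)B$-admissible flows, and $|f^0|\le\frac23|f|$. They can be found by one linear program of polynomial size.
\end{Theorem}

Each $f^v$ has the single starting state $v$, so~\eqref{eq:mean} bounds its cost conditionally on that state. When it stops, it either finishes the work of $f$ (the part $z^v$) or hands over to the remainder $f^0$ (the part $h^v$). The remainder is again admissible, so it can be peeled in turn. The factor $L$ is the same before and after peeling, which is why it does not compound.

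To recurse, we \emph{cut} a flow $(x,a,z)$ at a time $t$. Let $x'$ be the restriction of $x$ to moves made before time $t$, and put $x''=x-x'$ and $z'=a-Dx'$. The two parts are $f'=(x',a,z')$ and $f''=(x'',z',z)$. Cutting preserves admissibility (Lemma~\ref{lem:cut}).

Algorithm~\ref{alg} acts from the current state of the environment. Its arguments are a $B$-admissible flow and an interval $I$ that contains the times of all moves of that flow.

\begin{algorithm}[h]
\caption{$\Walk(f,I,B)$}\label{alg}
\begin{algorithmic}
\STATE \textbf{Leaf:} If $|I|=1$, follow the Markov rule of $f$ until it stops, and return.
\STATE \textbf{Init:} Split $I$ into halves $I',I''$. Set $f_0\leftarrow f$ and $B^+\leftarrow(1+8\eps)^RB$.
\FOR{$i=0,\dots,R-1$}
\STATE \textbf{Peel:} Apply Theorem~\ref{thm:peel} to $f_i$ with parameter $(1+8\eps)^iB$. Let $f_{i+1}$ be the remainder.
\STATE \textbf{Select:} Let $v$ be the current state. Cut the piece $f^v$ at time $\min I''$ into $f',f''$.
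\STATE \textbf{Execute:} Run $\Walk(f',I',B^+)$, then $\Walk(f'',I'',B^+)$.
\STATE \textbf{Stop:} At the resulting state $u$, return with probability $z^v(u)/(z^v(u)+h^v(u))$.
\ENDFOR
\STATE \textbf{Fallback:} Follow the Markov rule of $f_R$ until it stops.
\end{algorithmic}
\end{algorithm}

Call a move \emph{regular} if it is not made in a fallback step at any level of the recursion. Let $Z^k$ be the total $\hat c^k$-cost of the regular moves.

\begin{Theorem}[Tail Bounds with Exact Occupancy]\label{thm:round}
Let $f=(x,a_0,z)$ be a $1$-admissible episode flow. Then $\Walk(f,\{0,\dots,H-1\},1)$ is a policy that runs in expected polynomial time and makes each move $e$ with probability exactly $x_e$. The expected number of fallback moves is at most $\delta$, and for every $k$,
\[
\E\exp(Z^k/G)\le2,\qquad \E Z^k\le G\Pr[Z^k>0].
\]
\end{Theorem}

Since the occupancy is exact, the expected reward is preserved, as is any additional expected-cost constraint. The planner CVaR-Peel solves~\eqref{eq:lp}, sets $\hat c^k_e=b^k_e/x_e$ (zero if $x_e=0$), and runs this policy. Our main result follows.

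\begin{Theorem}[Polynomial-Time CVaR Safety]\label{thm:main}
Let $\delta\le\min_k(1-\alpha_k)$ and
\[
\rho=2+G\lceil\log_2(2/\delta)\rceil=O\bigl(\log^9(NK/\delta)\bigr).
\]
If~\eqref{eq:problem} is feasible, then so is~\eqref{eq:lp}, and the policy $\hat\pi$ of CVaR-Peel satisfies
\[
J(\hat\pi)\ge J^\star(\tau),\qquad \CVaR^{\hat\pi}_{\alpha_k}(C^k)\le\rho\,\tau_k\quad\text{for all }k .
\]
Its expected running time per episode is polynomial in the length of the input, which includes $\delta$.
\end{Theorem}

No strict feasibility or structural assumption is needed. If the thresholds must hold exactly, one can run the planner with $\tau/\rho$. Whenever that problem is feasible, the result is a safe policy with reward at least $J^\star(\tau/\rho)$.

Theorem~\ref{thm:round} also applies to other constraints on whole trajectories.

\begin{Theorem}[Hard Budgets, Robust Paths and Targets]\label{thm:apps}
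Each of the following can be done in expected polynomial time.
\begin{enumerate}
\item[(a)] Suppose some policy satisfies $C^k\le\tau_k$ almost surely for all $k$. One can earn at least the expected reward of every such policy while ensuring that, with probability at least $1-2\delta$, $C^k\le G\ln(2K/\delta)\,\tau_k$ for all $k$.
\item[(b)] In a directed graph with $V$ vertices and $K$ nonnegative edge costs, one can find a path between two given vertices whose largest cost is within a factor $O\bigl(\log^6V\,\log^2(VK)\,\log(2K)\bigr)$ of the optimum.
\item[(c)] Let $\mathcal T_1,\dots,\mathcal T_K$ be sets of moves and $p_1,\dots,p_K$ be given. Suppose some policy visits each $\mathcal T_k$ with probability at least $p_k$. One can visit each $\mathcal T_k$ with probability at least $(p_k-\delta)/G$.
\end{enumerate}
\end{Theorem}

Robust paths also show that $\rho$ cannot be a constant. View an acyclic graph as a deterministic process, and take $\alpha_k=1-1/(2K)$. A cost exceeds its CVaR with probability at most $1-\alpha_k$. Hence one episode of a policy as in Theorem~\ref{thm:main} is a path with all costs at most $\rho\tau_k$, with probability at least $1/2$. The quasi-polynomial reduction of~\cite{kz} produces the gap $\log^{1-\gamma}K$ for robust paths in acyclic graphs, for each fixed $\gamma>0$. So a factor $O(\log^{1-\gamma}K)$ in Theorem~\ref{thm:main} would give randomized quasi-polynomial algorithms for all of NP.

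\subsection{Optimistic CVaR-Peel}

Now let $P$ be unknown. Assume that the rewards and costs are known and lie in $[0,1]$, that $a_0$ is known, and that~\eqref{eq:problem} is feasible. There are at most $S$ states per layer and $A$ moves per state. The learner plays $T$ episodes with confidence parameter $\eta\in(0,1)$.

Before each episode, let $n_e$ be the number of earlier uses of move $e$, and let $\hat P$ be the empirical transition law, taken as zero when $n_e=0$. Put
\[
\iota=\ln\frac{4S^2AHT}{\eta},\qquad
\sigma_e=\sqrt{\frac{\iota}{\max\{1,n_e\}}},\qquad
P^-(u\mid e)=\bigl(\hat P(u\mid e)-\sigma'_e\bigr)_+,
\]
where $\sigma'_e$ is $\sigma_e$ rounded up to a power of two. The \emph{optimistic model} uses $P^-$ and sends the missing probability to a chain of $H$ additional states. Each move on the chain has reward $1$ and no cost.

The learner runs CVaR-Peel for this model and feeds it the real transitions. It acts arbitrarily for the rest of the episode if~\eqref{eq:lp} is infeasible, if it sees a transition of model probability zero, or if \Walk{} has been called more than $12H^3T$ times. Let $\pi_i$ be its policy in episode $i$, and compute $\rho$ with $N+H$ in place of $N$.

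\begin{Theorem}[Regret of Optimistic CVaR-Peel]\label{thm:regret}
The learner runs in expected time polynomial in $T$ and the input length. With probability at least $1-\eta$, both
\[
\sum_{i=1}^T\bigl(J^\star(\tau)-J(\pi_i)\bigr)_+
\qquad\text{and}\qquad
\sum_{i=1}^T\max_k\,(1-\alpha_k)\bigl(\CVaR^{\pi_i}_{\alpha_k}(C^k)-\rho\tau_k\bigr)_+
\]
are $O\bigl(H^2\sqrt{S^3AT\iota}\bigr)$.
\end{Theorem}

The proof is the usual optimism argument~\cite{joa}, with Theorem~\ref{thm:main} as the planning step. Apart from the running time, $K$ enters only through the logarithms in $\rho$.

\section{Conclusion and Future Work}

Any number of CVaR constraints can be enforced in polynomial time, up to a polylogarithmic factor and with no loss of reward. The same method handles hard budgets and robust shortest paths. This is a complexity result: the constants are far too large for direct use, and we report no experiments. The main open problem is to close the gap between the ninth power of the logarithm in the upper bound and the nearly first power in the lower bound used here. It would also be useful to carry out the peeling step from sampled rollouts, inside a tree search.

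\begin{thebibliography}{99}\small
\bibitem{zgl} Z. Zhang, A. Ghosh, T. Lan. Tail-risk-safe Monte Carlo tree search under PAC-level guarantees. arXiv:2508.05441, 2025.
\bibitem{lxz} S. Li, C. Xu, R. Zhang. Polylogarithmic approximations for robust $s$-$t$ path. ICALP, 2024.
\bibitem{mot} Y. Makarychev, M. Ovsiankin, E. Tani. Approximation algorithms for $\ell_p$-shortest path and $\ell_p$-network design problems. ICALP, 2024.
\bibitem{blr} E. Bamas, S. Li, L. Rohwedder. Randomized rounding over dynamic programs. Preprint, 2025.
\bibitem{ds} C. Derman, R. Strauch. A note on memoryless rules for controlling sequential control processes. \emph{Ann. Math. Statist.}, 1966.
\bibitem{altman} E. Altman. \emph{Constrained Markov Decision Processes}. Chapman and Hall, 1999.
\bibitem{bo} N. B\"auerle, J. Ott. Markov decision processes with average-value-at-risk criteria. \emph{Math. Methods Oper. Res.}, 2011.
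\bibitem{chow} Y. Chow, M. Ghavamzadeh, L. Janson, M. Pavone. Risk-constrained reinforcement learning with percentile risk criteria. \emph{JMLR}, 2018.
\bibitem{wks} K. Wang, N. Kallus, W. Sun. Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. ICML, 2023.
\bibitem{chen} Y. Chen. Continuity-free near-minimax leading-order regret for CVaR-UCBVI. arXiv:2608.28960, 2026.
\bibitem{mz} J. McMahan, X. Zhu. Anytime-constrained reinforcement learning. AISTATS, 2024.
\bibitem{mcm} J. McMahan. Polynomial-time approximability of constrained reinforcement learning. ICML, 2025.
\bibitem{lee} J. Lee, G.-H. Kim, P. Poupart, K.-E. Kim. Monte-Carlo tree search for constrained POMDPs. NeurIPS, 2018.
\bibitem{santos} P. Santos, J. Silvestrin, M. Lopes, A. Sardinha, F. Melo. Entropic risk-aware Monte Carlo tree search. arXiv:2601.17667, 2026.
\bibitem{kz} A. Kasperski, P. Zieli\'nski. On the approximability of minmax (regret) network optimization problems. \emph{Inform. Process. Lett.}, 2009.
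\bibitem{cp} C. Chekuri, M. P\'al. A recursive greedy algorithm for walks in directed graphs. FOCS, 2005.
\bibitem{rz} L. Rohwedder, R. Zenklusen. Preprint on submodular Markov decision processes and LP-based submodular orienteering (cited from memory).
\bibitem{gg} B. Gavish, S. Graves. The travelling salesman problem and related problems. MIT working paper, 1978.
\bibitem{ru} R. T. Rockafellar, S. Uryasev. Conditional value-at-risk for general loss distributions. \emph{J. Banking and Finance}, 2002.
\bibitem{joa} T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. \emph{JMLR}, 2010.
\bibitem{burk} D. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. \emph{Ann. Probab.}, 1984.
\bibitem{bcl} K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.}, 1994.
\bibitem{khas} R. Khas'minskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. \emph{Theory Probab. Appl.}, 1959.
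\end{thebibliography}

\appendix
\section{Proof}

\subsection{Proof of Theorem~\ref{thm:peel}}

We minimize the mass of the remainder and pass to the dual, which has one potential for each piece. We merge these into a single potential, to which the admissibility of $f$ applies.

Put $B'=(1+8\eps)B$, $\beta=B/B'$, and $\tilde c_e=\hat c_e/B'\in[0,1]^K$. Note that $\eps\le1/24$. For a scalar or vector function $\phi$ on $U$, write
\[
d\phi(e)=\phi(u_e)-\sum_uP(u\mid e)\phi(u),
\qquad\text{so that}\qquad \sum_u\phi(u)Dx(u)=\sum_ex_e\,d\phi(e).
\]
The index $v$ ranges over $U$, and $j$ ranges over $\{0\}\cup U$.

\medskip\noindent\textbf{The dual.}
Minimize $|z^0|$ subject to all requirements of the theorem other than $|f^0|\le\frac23|f|$. With the witnesses $y^{j,k}$ of~\eqref{eq:adm} as variables, this is a linear program of polynomial size. It is feasible: take $x^0=x$, $z^0=z$ and $h^v=a(v)\mathbf 1_v$. Let $\mathrm{opt}$ be its value.

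Use multipliers $\ell$ for $\sum_jx^j-x=0$ and $\mu$ for $\sum_jz^j-z=0$. For the flow $f^j$, use $\phi^j:U\to\mathbb R$ for the equation
\[
\text{start}-\text{stop}-Dx^j=0,
\]
and use $\psi^j:U\to\mathbb R^K_+$ for the second condition in~\eqref{eq:adm}, divided by $B'$. Minimizing the Lagrangian over $0\le y^{j,k}\le B'x^j$ contributes $-\sum_ex^j_e|(d\psi^j(e))_+|$. The coefficients of $x^j$, $z^j$ and $h^v$ must then be nonnegative. By strong duality there are multipliers such that, for all $e$ and $u$,
\begin{align}
d\phi^j(e)+|(d\psi^j(e))_+|&\le\ell_e+\ip{\tilde c_e}{\psi^j(u_e)},\label{d1}\\
\phi^j(u)+L|\psi^j(u)|&\le\mu(u)+\mathbf 1\{j=0\},\label{d2}\\
L|\psi^v(u)|&\le\phi^0(u)-\phi^v(u),\label{d3}
\end{align}
and $\mathrm{opt}$ equals
\begin{equation}\label{dv}
\sum_va(v)\phi^v(v)-\ip\ell x-\ip\mu z .
\end{equation}

We show that~\eqref{d1}--\eqref{d3} force~\eqref{dv} to be at most $\frac{1+\eps}2|f|\le\frac23|f|$. We may assume that every coordinate of every $\psi^v$ is positive. Indeed, add $\sigma>0$ to all these coordinates and subtract $LK\sigma$ from every $\phi^v$. This preserves~\eqref{d1}--\eqref{d3} and changes~\eqref{dv} by $O(\sigma)$, and we can let $\sigma\to0$ at the end.

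\medskip\noindent\textbf{The merged potential.}
Consider points $\xi=(\phi^j,\psi^j)_j$ with $\phi^j\in\mathbb R$ and $\psi^j\in\mathbb R^K$, and write $g_v=\phi^0-\phi^v$. Let $\mathcal K$ be the convex cone defined by
\[
\psi^0\ge0,\qquad\psi^v>0,\qquad L|\psi^v|\le g_v .
\]
By~\eqref{d3}, each state $u$ gives a point $\xi(u)\in\mathcal K$. On this cone, with $\nu=n+1$, define
\[
M=\Bigl(\sum_vg_v^{-n}\Bigr)^{-1/n},\qquad
w_v=\frac{\partial M}{\partial g_v}=\Bigl(\frac M{g_v}\Bigr)^{\nu},\qquad w_0=1 .
\]
The $N$ numbers $(M/g_v)^n$ sum to $1$, and $N^{-1/n}\ge e^{-\eps}$. Therefore
\begin{equation}\label{eq:w}
M\le g_v,\qquad\sum_vw_vg_v=M,\qquad1-\eps\le\sum_vw_v\le1 .
\end{equation}
Let $p=1+1/\lambda$ and $Q(\psi)=\|\psi\|_p^2$. Set
\[
q_v=\frac{\eps L\,Q(\psi^v)}{g_v},\qquad
\Phi=\phi^0-\frac M2+\frac12\sum_vw_vq_v,\qquad
\Psi=\frac{1+4\eps}2\sum_jw_j\psi^j .
\]
For $\chi\in\{0,1\}^K$, let $F_\chi=\Phi+\beta\ip\chi\Psi$. The vector $\theta=\beta(1+4\eps)\chi$ has entries in $[0,1-3\eps]$, because $\eps\le1/24$. With $s_v=\ip\theta{\psi^v}$, we have
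\begin{equation}\label{eq:F}
2F_\chi=2\phi^0+\ip\theta{\psi^0}+\Theta,\qquad
\Theta=-M+\sum_vw_v(s_v+q_v).
\end{equation}
The partial derivatives of $Q$ lie in $[0,2|\psi|]$. Hence on $\mathcal K$,
\begin{equation}\label{eq:small}
0\le s_v\le\frac{g_v}L,\qquad0\le q_v\le\eps|\psi^v|\le\frac{g_v}L,\qquad
0\le\frac{\partial q_v}{\partial\psi^v_k}\le2\eps .
\end{equation}

We need two lemmas. The first handles random transitions by convexity, in the manner of Burkholder's method~\cite{burk}. The terms $q_v$ are included for this purpose.

\begin{Lemma}[Convexity]\label{lem:convex}
Each $F_\chi$ is convex on $\mathcal K$.
\end{Lemma}

\begin{proof}
Dots denote derivatives along a line. We first recall the strong convexity of $Q$ (see~\cite{bcl}). For $\psi>0$, differentiation gives
\[
\ddot Q\ge2(p-1)\|\psi\|_p^{2-p}\sum_k\psi_k^{p-2}\dot\psi_k^2 .
\]
By Cauchy--Schwarz, $|\dot\psi|^2\le\sum_k\psi_k^{p-2}\dot\psi_k^2\cdot\sum_k\psi_k^{2-p}$. By H\"older,
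\[
\sum_k\psi_k^{2-p}\le K^{2(p-1)/p}\|\psi\|_p^{2-p}\le e^2\|\psi\|_p^{2-p}.
\]
Thus $\ddot Q\ge|\dot\psi|^2/(4\lambda)$.

By~\eqref{eq:F}, it suffices to show that $\Theta$ is convex in $(g_v,\psi^v)_v$. Fix a point and a direction, and write $\dot g_v=g_v\zeta_v$. The function $\Theta$ is homogeneous of degree one, so the point itself lies in the kernel of its Hessian. After adding a multiple of the point to the direction, we may assume that $\dot M=0$. Put $Y=\sum_vw_vg_v\zeta_v^2$. Then
\[
\dot w_v=-\nu w_v\zeta_v,\qquad \ddot M=\sum_v\dot w_v\dot g_v=-\nu Y .
\]
Both $w_v$ and $w_v/g_v$ have the form $\omega=M^\nu g_v^{-b}$, with $b=\nu$ or $b=\nu+1$. For such a function,
\[
\dot\omega=-b\zeta_v\omega,\qquad
\ddot\omega=\omega\Bigl((b^2+b)\zeta_v^2-\frac{\nu^2Y}M\Bigr)\ge-\frac{\nu^2Y}M\,\omega .
\]
Apply the product rule to $w_v\cdot s_v$ and to $(w_v/g_v)\cdot\eps LQ(\psi^v)$, and use~\eqref{eq:small}:
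\[
\ddot\Theta\ge\nu Y-\frac{\nu^2Y}M\sum_vw_v(s_v+q_v)
-\bigl(2\nu+4\eps(\nu+1)\bigr)\sum_vw_v|\zeta_v||\dot\psi^v|
+\frac{\eps L}{4\lambda}\sum_v\frac{w_v}{g_v}|\dot\psi^v|^2 .
\]
By~\eqref{eq:w} and~\eqref{eq:small}, the second term has magnitude at most $2\nu^2Y/L\le\nu Y/2$. Also $2\nu+4\eps(\nu+1)\le3\nu$ and $\eps L/(4\lambda)=9\nu/2$. Therefore
\[
\ddot\Theta\ge\frac\nu2\sum_v\frac{w_v}{g_v}\bigl(g_v|\zeta_v|-3|\dot\psi^v|\bigr)^2\ge0 .\qedhere
\]
\end{proof}

\begin{Lemma}[Gradient Bounds]\label{lem:grad}
On $\mathcal K$, for all $j$ and $k$,
\[
0\le\frac{\partial F_\chi}{\partial\psi^j_k}\le\frac{1-\eps}2\,w_j
\le\frac{\partial F_\chi}{\partial\phi^j}\le\frac{1+2\eps}2\,w_j .
\]
\end{Lemma}

\begin{proof}
The first two inequalities follow from~\eqref{eq:F}, \eqref{eq:small} and $0\le\theta_k\le1-3\eps$. For the others, differentiate $\Theta$:
\[
-\frac{\partial\Theta}{\partial g_v}
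=w_v\Bigl(1-\frac\nu M\sum_{v'}w_{v'}(s_{v'}+q_{v'})+\frac{\nu s_v+(\nu+1)q_v}{g_v}\Bigr)
=w_v(1+\kappa_v).
\]
By~\eqref{eq:w} and~\eqref{eq:small}, $|\kappa_v|\le3\nu/L\le\eps$. This expression equals $2\,\partial F_\chi/\partial\phi^v$, which proves the claim for $j=v$. Finally,
\[
2\,\frac{\partial F_\chi}{\partial\phi^0}=2-\sum_vw_v(1+\kappa_v)
\]
lies between $1-\eps$ and $2-(1-\eps)^2\le1+2\eps$.
\end{proof}

Now regard $\Phi$ and $\Psi$ as functions of the state, through $\xi(u)$. We claim that
\begin{align}
d\Phi(e)+\beta|(d\Psi(e))_+|&\le\ell_e+\ip{\tilde c_e}{\Psi(u_e)},\label{m1}\\
\Phi(u)+\beta L|\Psi(u)|&\le\mu(u)+\tfrac{1+\eps}2,\label{m2}\\
\Phi(u)&\ge\phi^v(u).\label{m3}
\end{align}

\noindent\emph{Proof of~\eqref{m1}.}
Let $\chi$ indicate the positive coordinates of $d\Psi(e)$, and put $\xi=\xi(u_e)$. Obtain $\xi''\in\mathcal K$ from $\sum_uP(u\mid e)\xi(u)$ by adding $\ell_e$ to every $\phi^j$. Adding a constant to every $\phi^j$ adds the same constant to $F_\chi$. So Lemma~\ref{lem:convex} and Jensen's inequality give
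\[
d\Phi(e)+\beta|(d\Psi(e))_+|-\ell_e\le F_\chi(\xi)-F_\chi(\xi'').
\]
We bound this difference along two segments in $\mathcal K$.

Obtain $\xi'$ from $\xi$ by lowering each $\phi^v$ by $\ip{\tilde c_e}{\psi^v(u_e)}$, leaving $\phi^0$ unchanged. Along the segment from $\xi$ to $\xi'$, each $g_v$ increases by a factor of at most $1+1/L$, and so does $M$. Thus $w_v\le(1+1/L)^\nu w_v(\xi)\le(1+\eps)w_v(\xi)$ on the segment. By Lemma~\ref{lem:grad},
\[
F_\chi(\xi)-F_\chi(\xi')\le\frac{1+4\eps}2\sum_vw_v(\xi)\ip{\tilde c_e}{\psi^v(u_e)} .
\]
Next write $\xi'-\xi''=(\Delta\phi^j,\Delta\psi^j)_j$. By~\eqref{d1},
\[
\Delta\phi^v+|(\Delta\psi^v)_+|\le0,\qquad
\Delta\phi^0+|(\Delta\psi^0)_+|\le\ip{\tilde c_e}{\psi^0(u_e)} .
\]
At every point of $\mathcal K$, Lemma~\ref{lem:grad} bounds the derivative of $F_\chi$ in this direction by
\[
\sum_j\frac{\partial F_\chi}{\partial\phi^j}\bigl(\Delta\phi^j+|(\Delta\psi^j)_+|\bigr)
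\le\frac{1+2\eps}2\ip{\tilde c_e}{\psi^0(u_e)} .
\]
The same bound therefore holds for $F_\chi(\xi')-F_\chi(\xi'')$. Adding the bounds for the two segments proves~\eqref{m1}.

\medskip\noindent\emph{Proof of~\eqref{m2} and~\eqref{m3}.}
Let $W=\sum_vw_v\in[1-\eps,1]$. By~\eqref{eq:w},
\[
2\phi^0-M=(2-W)\phi^0+\sum_vw_v\phi^v .
\]
Using $q_v\le\eps|\psi^v|$, $\beta(1+4\eps)\le1-3\eps$, and then~\eqref{d2}, we get
\[
2\Phi+2\beta L|\Psi|
\le(2-W)\bigl(\phi^0+L|\psi^0|\bigr)+\sum_vw_v\bigl(\phi^v+L|\psi^v|\bigr)
\le2\mu+1+\eps .
\]
This is~\eqref{m2}. For~\eqref{m3}, note that $\Phi\ge\phi^0-g_v/2\ge\phi^v$.

\medskip\noindent\textbf{Conclusion.}
Take the second condition in~\eqref{eq:adm} for the original flow $f$. Multiply it by $\Psi_k(u)/B'\ge0$ and sum over $k$ and $u$. Since $0\le y^k\le Bx$, this gives
\begin{equation}\label{eq:test}
\sum_ex_e\bigl(\ip{\tilde c_e}{\Psi(u_e)}-\beta|(d\Psi(e))_+|\bigr)\le\beta L\sum_uz(u)|\Psi(u)| .
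\end{equation}
By~\eqref{m3} and $a=Dx+z$, the value~\eqref{dv} is at most
\[
\sum_ex_e\bigl(d\Phi(e)-\ell_e\bigr)+\sum_uz(u)\bigl(\Phi(u)-\mu(u)\bigr).
\]
By~\eqref{m1}, \eqref{eq:test} and~\eqref{m2}, this is at most
\[
\sum_uz(u)\bigl(\beta L|\Psi(u)|+\Phi(u)-\mu(u)\bigr)\le\frac{1+\eps}2|f|.
\]
Hence $\mathrm{opt}\le\frac23|f|$. \qed

\subsection{Proof of Theorem~\ref{thm:round}}

\begin{Lemma}[Cutting]\label{lem:cut}
Both parts of a cut of a $B$-admissible flow are $B$-admissible flows.
\end{Lemma}

\begin{proof}
Let $t$ be the time of the cut. On layers before $t$ we have $z'=z$. On the other layers,
\[
z'(u)=a(u)+\sum_eP(u\mid e)x'_e\ge0 .
\]
Also $Dx'=a-z'$ and $Dx''=z'-z$, so both parts are flows. Split each witness as $y=y'+y''$ in the same way as $x$.

For $f'$, condition~\eqref{eq:adm} is unchanged before layer $t$. From layer $t$ on there is no cost, and $-Dy'\le Bz'\le LBz'$. For $f''$, before layer $t$ there is no cost and $Dy''=0$. From layer $t$ on, $Dy''\ge Dy$.
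\end{proof}

The recursion has at most $m$ non-leaf levels. By Theorem~\ref{thm:peel} and Lemma~\ref{lem:cut}, every flow that occurs is admissible with parameter at most $(1+8\eps)^{mR}\le e^{1/3}<2$. Fix a deterministic rule for solving the linear programs. The behavior of a call then depends only on its arguments, its starting state and fresh randomness.

\medskip\noindent\textbf{Occupancy.}
We show by induction on $|I|$ that $\Walk(f,I,B)$ realizes $f$. For a leaf this is the property of the Markov rule. Otherwise, let $a_i$ be the start vector of $f_i$. Suppose that round $i$ is entered at each $v$ with probability $a_i(v)/|f|$, which holds for $i=0$.

Condition on entry at $v$. The first subcall has the start law of $f'$, so it realizes $f'$. Its stopping law is the start law of $f''$, so the second subcall realizes $f''$. Together they realize $f^v$.

Without conditioning, round $i$ therefore makes move $e$ with probability $\sum_vx^v_e/|f|$. It returns at $u$ with probability $\sum_vz^v(u)/|f|$. It continues from $u$ with probability $\sum_vh^v(u)/|f|=a_{i+1}(u)/|f|$. After round $R-1$, the fallback realizes $f_R$. Summing all contributions gives $x/|f|$ and $z/|f|$.

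At the top level, $z$ is supported on $U_H$. So the procedure plays a full episode, and it uses only transitions that have already occurred.

\medskip\noindent\textbf{Calls and fallbacks.}
Under the start law of $f$, round $i$ is entered with probability at most $(2/3)^i$. The expected number of rounds is at most $3$, and each round makes two subcalls under their own start laws. By induction, the expected total number of calls is at most
\[
1+6+\dots+6^m\le12H^3 .
\]
The same induction bounds the expected number of fallback steps by $12H^3(2/3)^R\le\delta/H$. Each makes at most $H$ moves.

\medskip\noindent\textbf{Running time.}
Each call solves at most $R$ linear programs, so it remains to bound the size of the numbers. The matrix of a peeling program depends only on $P$, $\hat c$, $L$ and $B'$. The flow enters only on the right-hand side. If we choose a basic optimal solution, Cramer's rule shows that the common denominator is multiplied by an integer whose length is bounded by a fixed polynomial in the original input. The same holds for cutting. Every flow has mass at most $1$ and arises from at most $m(R+1)$ such operations. Hence all numbers have polynomial length. Rational probabilities can be sampled exactly in expected polynomial time.

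\medskip\noindent\textbf{Tails.}
Fix $k$. Conditionally on everything before it, a round entered at $v$ realizes a $2$-admissible flow with the single starting state $v$. By~\eqref{eq:mean}, its expected cost is at most $2L$. Consequently any call, conditionally on everything before it, has expected regular cost at most $2LR$. This includes leaves, which make at most one move.

Let $\mathcal F_t$ contain all observations and internal random choices up to the moment the state at time $t$ is revealed. For $t\ge1$, at most $m$ non-leaf calls are active at that moment. Every future regular move belongs either to a pending second subcall or to a later round of one of these calls. Each active call thus contributes at most $2LR+2LR$ to the conditional expected regular cost. If $X_t\in[0,1]$ is the regular cost at time $t$, then
\[
\E\Bigl[\sum_{s\ge t}X_s\Bigm|\mathcal F_t\Bigr]\le4mLR .
\]
This also holds at $t=0$, by the bound for a single call. Since $X_t$ is $\mathcal F_{t+1}$-measurable,
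\begin{equation}\label{eq:future}
\E\Bigl[\sum_{s\ge t}X_s\Bigm|\mathcal F_{t+1}\Bigr]\le1+4mLR\le\frac G2 .
\end{equation}
We finish with Khas'minskii's argument~\cite{khas}. For every integer $l\ge1$,
\[
\E(Z^k)^l\le l!\sum_{t_1\le\dots\le t_l}\E[X_{t_1}\cdots X_{t_l}]\le l!\,(G/2)^l ,
\]
where we sum over $t_l,t_{l-1},\dots$ in turn using~\eqref{eq:future}. Summing the exponential series gives $\E\exp(Z^k/G)\le2$. Applying~\eqref{eq:future} at the first time with $X_t>0$ gives $\E Z^k\le G\Pr[Z^k>0]$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Scale the costs so that $\tau_k=1$, and let $\pi$ be any safe policy. Let $x_e$ be the probability that it makes move $e$, and let $z$ be its final law. Let $\bar C^k_t$ be the minimum of $1$ and the $k$-th cost accumulated before time $t$. For a move $e$ at time $t$, define
\begin{equation}\label{eq:witness}
b^k_e=\E\bigl[(\bar C^k_{t+1}-\bar C^k_t)\mathbf 1\{e\text{ is made}\}\bigr],\qquad
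y^k_e=\E\bigl[\bar C^k_{t+1}\mathbf 1\{e\text{ is made}\}\bigr].
\end{equation}
The bounds on $b^k_e$ and $y^k_e$ in~\eqref{eq:lp} are immediate. Given the move, the next state is independent of the past. So for $u\in U_t$,
\[
\sum_eP(u\mid e)y^k_e=\E\bigl[\bar C^k_t\mathbf 1\{u\text{ is visited}\}\bigr].
\]
It follows that $Dy^k(u)=\sum_{e\in E(u)}b^k_e$ when $t<H$, and $Dy^k(u)\ge-z(u)$ when $t=H$.

Let $s$ be the $\alpha_k$-quantile of $C^k$. Safety gives $0\le s\le1$, and by~\eqref{eq:ru} the overflow satisfies
\[
\E(C^k-1)_+\le\E(C^k-s)_+\le(1-\alpha_k)(1-s)\le1-\alpha_k .
\]
Thus~\eqref{eq:lp} is feasible and has value at least $J^\star(\tau)$.

Now take an optimal solution of~\eqref{eq:lp}. Its flow is $1$-admissible for $\hat c^k_e=b^k_e/x_e$, since $L\ge1$. By Theorem~\ref{thm:round}, $J(\hat\pi)$ is the value of the program. The difference $C^k-Z^k$ is nonnegative. It consists of the costs $c^k-\hat c^k$ of all moves and the costs $\hat c^k$ of fallback moves. Hence
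\[
\E(C^k-Z^k)\le(1-\alpha_k)+\delta\le2(1-\alpha_k).
\]
Jensen's inequality on the upper $(1-\alpha_k)$-fraction of the law of $Z^k$ gives
\[
\exp\bigl(\CVaR_{\alpha_k}(Z^k)/G\bigr)\le\frac{\E\exp(Z^k/G)}{1-\alpha_k}\le\frac2\delta .
\]
By~\eqref{eq:add}, $\CVaR^{\hat\pi}_{\alpha_k}(C^k)\le G\ln(2/\delta)+2\le\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:apps}}

(a) Scale so that $\tau_k=1$, and require zero overflow in~\eqref{eq:lp}. By~\eqref{eq:witness}, every policy that respects the budgets almost surely gives a feasible point. Apply Theorem~\ref{thm:round} to an optimal solution. Now $\hat c_e=c_e$ whenever $x_e>0$. So $C^k=Z^k$ for all $k$ unless a fallback move occurs, which has probability at most $\delta$. Markov's inequality gives $\Pr[Z^k>G\ln(2K/\delta)]\le\delta/K$, and a union bound finishes the proof.

\medskip\noindent
(b) Scale the costs to integers. A reachability test on the edges with zero cost vector handles the case $\mathrm{OPT}=0$. Otherwise, add a free loop at the destination and expand the graph in time to horizon $H=V$. Keep only the states from which the destination can be reached at time $H$. This is a deterministic process with $N=O(V^2)$.

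Try the common thresholds $\tau=1,2,4,\dots$ until the program in (a) is feasible. Then $\tau\le2\,\mathrm{OPT}$. The tail bound in (a) used only the feasibility of that program. With $\delta=1/4$, an episode therefore has all costs at most $G\ln(8K)\tau$ with probability at least $1/2$. Repeat until this happens, and delete the cycles from the resulting walk.

\medskip\noindent
(c) Let $c^k$ be the indicator of $\mathcal T_k$. In~\eqref{eq:lp}, replace the overflow constraint by $\sum_eb^k_e\ge p_k$. The construction~\eqref{eq:witness} is feasible, because it gives $\sum_eb^k_e=\Pr[\mathcal T_k\text{ is visited}]$. Apply Theorem~\ref{thm:round} to any feasible point. Then $\E Z^k\ge p_k-\delta$, so $\Pr[Z^k>0]\ge(p_k-\delta)/G$. Since $\hat c^k$ is supported on $\mathcal T_k$, the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:regret}}

The bound on the running time follows from the cap on the number of calls. By Hoeffding's inequality and a union bound, with probability at least $1-\eta/2$ we have $|\hat P(u\mid e)-P(u\mid e)|\le\sigma_e$ in all episodes and for all $u,e$. On this event,
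\[
P^-\le P,\qquad 1-\sum_uP^-(u\mid e)\le\min\{1,3S\sigma_e\}.
\]
Couple the real process with the optimistic model as follows. After move $e$, both go to $u$ with probability $P^-(u\mid e)$. With the remaining probability, the model enters the additional chain.

Under this coupling, any policy for the real process earns at least as much reward in the model and pays no more cost. The model's planning problem is therefore feasible, with value at least $J^\star(\tau)$, and Theorem~\ref{thm:main} applies to it.

Let $p_i$ be the probability, given the earlier episodes, that the real run of $\pi_i$ separates from the uncapped run of CVaR-Peel in the model. In the model, the cap is exceeded with probability at most $1/T$, by Markov's inequality. Writing $\E_i$ for the conditional expectation over the real run,
\[
p_i\le\frac1T+\E_i\sum_{t=0}^{H-1}\min\{1,3S\sigma_{e_t}\}.
\]
Total rewards and costs lie in $[0,H]$. Theorem~\ref{thm:main} and~\eqref{eq:add} thus give
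\[
J^\star(\tau)-J(\pi_i)\le Hp_i,\qquad
\CVaR^{\pi_i}_{\alpha_k}(C^k)\le\rho\tau_k+\frac{Hp_i}{1-\alpha_k}.
\]

It remains to sum the $p_i$. Each move is made at most once per episode. A move made $l$ times contributes at most $3\sqrt{\iota l}$ to the sum of the observed widths $\sigma_{e_t}$. Each layer has at most $SA$ moves and $T$ visits. By Cauchy--Schwarz, the observed sum of $\min\{1,3S\sigma_{e_t}\}$ over all episodes is at most $9H\sqrt{S^3AT\iota}$.

By the Azuma--Hoeffding inequality, with probability at least $1-\eta/2$ the sum of the conditional expectations exceeds the observed sum by at most $H\sqrt{2T\ln(2/\eta)}$. Hence $\sum_ip_i=O\bigl(H\sqrt{S^3AT\iota}\bigr)$, which proves both bounds. \qed

\end{document}
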